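\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}

\title{A Sharp Sub-Gaussian Norm Concentration Inequality\\ on Algebraic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the sub-Gaussian norm concentration inequality from linear spaces to all real algebraic sets, with no loss in its constants. If $V$ has dimension $k$ and degree $D$, and $X$ has variance proxy $\sigma^2$, then $\|X\|^2\le\dist(X,V)^2+\sigma^2(\sqrt k+\sqrt{2\log(D/\delta)})^2$ with probability at least $1-\delta$. The ambient dimension does not appear, and $V$ may be singular or unbounded. The inequalities of Liu, Power and Chen and of Hsu, Kakade and Zhang are the case $V=\R^n$ of our main theorem. For cones, we find the best constant in the corresponding moment inequality and determine the worst-case tail within a factor of two, for every $k$ and $D$. The proof averages the moment generating function over the complex points of the set, and it also applies to random matrices.
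\end{abstract}

\section{Sub-Gaussian Norm Concentration on Algebraic Sets}

A norm concentration inequality bounds the length of a random vector in terms of its one-dimensional marginals and the number of its degrees of freedom. In statistics, it measures how much noise a linear model can absorb. We work with the following class of vectors, whose coordinates need not be independent.

\begin{definition}
A random vector $X\in\R^n$ is sub-Gaussian with proxy matrix $\Sigma\succeq0$, $\Sigma\ne0$, if
\begin{equation}\label{eq:subG}
\E e^{\ip{a,X}}\le e^{a^\top\Sigma a/2},\qquad\forall a\in\R^n.
\end{equation}
If $\Sigma=\sigma^2I$, we say that $X$ has variance proxy $\sigma^2$.
\end{definition}

Liu, Power and Chen proved the following by means of the averaged moment generating function (AMGF) of Altschuler and Talwar \cite{AT}, which is the mean of $\E e^{\lambda\ip{\ell,X}}$ over $\ell$ in the unit sphere $\mS^{n-1}$.

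\begin{thm}[{\cite[Theorems 2 and 3]{LPC}}]\label{thm:known}
Let $X\in\R^n$ have variance proxy $\sigma^2$, and let $\varepsilon,\delta\in(0,1)$. Each of the bounds
\[
\|X\|^2\le\sigma^2\left(\frac{\log\frac1{1-\varepsilon^2}}{\varepsilon^2}\,n+\frac2{\varepsilon^2}\log\frac1\delta\right),
\qquad
\|X\|\le\sigma\left(\sqrt n+\sqrt{2\log(1/\delta)}\right)
\]
holds with probability at least $1-\delta$.
\end{thm}

The second bound also appears in \cite[Remark 6]{Zhiv}. Hsu, Kakade and Zhang \cite{HKZ} obtained the sharper threshold $\tr\Sigma+2\sqrt{\tr(\Sigma^2)\log(1/\delta)}+2\|\Sigma\|\log(1/\delta)$ for $\|X\|^2$, for any proxy matrix.

These results count degrees of freedom linearly. If $X$ lies on a curve that spans $\R^n$, Theorem~\ref{thm:known} still charges for $n$ dimensions. The same happens for sparse vectors, low-rank tensors and polynomial models. We measure the size of such sets by dimension and degree.

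\begin{definition}\label{def:type}
Let $k,D\ge1$ be integers. A nonempty set $V\subset\R^n$ has type $(k,D)$ if $V\subset W_1\cup\dots\cup W_N$, where the $W_i\subset\C^n$ are irreducible algebraic varieties with $\dim_\C W_i\le k$ and $\sum_i\deg W_i\le D$. It is a cone of type $(k,D)$ if, in addition, $\R V=V$ and the $W_i$ can be chosen with $\C W_i=W_i$.
\end{definition}

The space $\R^n$ is a cone of type $(n,1)$, and a union of $D$ subspaces of dimension $k$ is a cone of type $(k,D)$. By B\'ezout's inequality \cite{Heintz}, the image of a polynomial map of degree $d\ge1$ in $k$ variables has type $(k,d^k)$. The quantity that we bound is the part of the squared norm explained by $V$,
\begin{equation}\label{eq:Q}
Q_V(x)=\|x\|^2-\dist(x,V)^2=\sup_{y\in V}\left(2\ip{y,x}-\|y\|^2\right).
\end{equation}
It equals $\|x\|^2$ when $x\in V$. If $V$ is a cone, optimizing along each line gives
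\[
Q_V(x)=\|x\|_V^2,\qquad\text{where}\quad\|x\|_V=\sup_{u\in V,\ \|u\|\le1}\ip{u,x}.
\]

The usual way to bound such a supremum is through $\varepsilon$-nets. Zhang and Kileel \cite{ZK1} estimated covering numbers of real varieties and polynomial images. For a cone parametrized in degree $d$, their estimate and chaining give $\E\|X\|_V\le C\sigma\sqrt{k\log(2nd)}$. Their later paper \cite{ZK2} gives sketching guarantees in terms of dimension and degree. The dependence on $n$ can be removed by packing balls in the complex varieties $W_i$, an idea used by Gromov \cite{Gromov}. For cones, chaining then gives a bound of order $\sigma\sqrt{k+\log(D/\delta)}$, so we do not claim this order of magnitude as new. All of these estimates lose a constant factor in the threshold, which is the loss that Theorem~\ref{thm:known} avoids in the linear case. We show that Theorem~\ref{thm:known} holds for every set of type $(k,D)$ with unchanged constants, once $n$ is replaced by $k$ and $\delta$ by $\delta/D$.

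\section{New Bound based on Averaging over a Complex Variety}\label{sec:main}

The proof in \cite{LPC} rests on two estimates. An average of exponentials is bounded below by a function of the norm, and its expectation is bounded above using \eqref{eq:subG}. Rotation invariance provides the first estimate. What should replace the sphere when $V$ has no symmetry?

Averaging with respect to the volume of $V$ does not work, because a real algebraic set can have thin cusps and isolated points. A complex variety, on the other hand, has at least as much volume around each of its points as a linear space does. We therefore average over complex points and test $X$ against their real parts.

Write $z=a+ib\in\C^n$ with $a,b\in\R^n$, and let $\ip{\cdot,\cdot}$ be the real inner product of $\C^n=\R^{2n}$. Let $W\subset\C^n$ be an irreducible variety of dimension $k$ and degree $D$. Integrals $\int_W$ are taken with respect to the Hausdorff measure $\mH^{2k}$.

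\begin{definition}[AMGF over a variety]
Let $\gamma_W$ be the measure on $W$ with density $(2\pi)^{-k}e^{-\|z\|^2/2}$ with respect to $\mH^{2k}$. The AMGF of $X$ over $W$ is $\E\,\Phi_W(\lambda X)$, where
\[
\Phi_W(x)=\int e^{\ip{a,x}}\,d\gamma_W(z),\qquad x\in\R^n.
\]
\end{definition}

For $W=\C^n$ we get $\Phi_W(x)=e^{\|x\|^2/2}$, the Gaussian average used in \cite{HKZ}. In general $\gamma_W$ is not a probability measure, and we estimate $\Phi_W$ using two classical facts.

The first is the volume estimate of Lelong and Stoll; see \cite[\S15]{Chirka}. The ratio $\mH^{2k}(W\cap\{\|z\|<R\})/(\pi^kR^{2k}/k!)$ is at most $D$ for every $R>0$. It is at least $1$ if $0\in W$, and it equals $D$ if $W$ is a cone. Hence, for nonincreasing $g\ge0$,
\begin{equation}\label{eq:vol}
\int_Wg(\|z\|)\le D\int_{\R^{2k}}g(\|z\|),
\qquad\text{and}\qquad
\int_Wg(\|z\|)\ge\int_{\R^{2k}}g(\|z\|)\quad\text{if }0\in W.
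\end{equation}

The second fact is that $W$ is locally area minimizing, and therefore stationary, even if it is singular \cite[5.4.19]{Federer}. At almost every $z\in W$ the tangent space $T=T_zW$ is a complex subspace of dimension $k$. Let $P$ be the orthogonal projection onto $T$, and write $\tr_TM=\tr(PM)$ for a real linear map $M$ of $\R^{2n}$. Stationarity means that
\begin{equation}\label{eq:div}
\int_W\tr_T\nabla Y=0
\end{equation}
for every compactly supported $C^1$ vector field $Y$ on $\R^{2n}$. By a cutoff and \eqref{eq:vol}, this remains true when $Y$ and $\nabla Y$ are $O(e^{-c\|z\|^2})$ for some $c>0$. The same volume bound justifies the differentiations under the integral sign below.

The lower bound on $\Phi_W$ is a case of Zhu's moving-centre monotonicity formula \cite[Corollary 2.3 and Remark 2.4]{Zhu}, a Gaussian counterpart of the area bound of Brendle and Hung \cite{BH}. We include a short proof.

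\begin{lemma}\label{lem:lower}
For all $x\in\R^n$ and $y\in W$,
\[
\Phi_W(x)\ge\exp\left(\ip{y,x}-\tfrac12\|y\|^2\right).
\]
\end{lemma}

\begin{proof}
If $k=0$, then $W=\{y\}$ and equality holds. Let $k\ge1$. Put $h=x-y$ and, for $t>0$,
\[
w_t(z)=\exp\left(\ip{z,h}-\frac{\|z\|^2}{2t}\right),\qquad F(t)=(2\pi t)^{-k}\int_{W-y}w_t.
\]
Translating by $y$ gives $\Phi_W(x)=e^{\ip{y,x}-\|y\|^2/2}F(1)$, so we must show that $F(1)\ge1$. Apply \eqref{eq:div} on $W-y$ to $Y=w_t\cdot(z+th)$. Since $\nabla w_t=w_t\cdot(h-z/t)$, we obtain
\[
\int_{W-y}\left(2k+t\|Ph\|^2-\frac{\|Pz\|^2}t\right)w_t=0.
\]
It follows that
\[
2t(2\pi t)^kF'(t)=\int_{W-y}\left(\frac{\|z\|^2}t-2k\right)w_t
=\int_{W-y}\left(\frac{\|z-Pz\|^2}t+t\|Ph\|^2\right)w_t\ge0.
\]
Moreover $0\in W-y$ and $w_t(z)\ge\exp(-\|h\|\|z\|-\|z\|^2/(2t))$. By \eqref{eq:vol}, $F(t)\ge\E e^{-\sqrt t\,\|h\|\|G\|}$, where $G$ is standard Gaussian in $\R^{2k}$. Thus $F(1)\ge\lim_{t\downarrow0}F(t)\ge1$.
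\end{proof}

Passing to complex points doubles the real dimension. Indeed, $\|a\|\le\|z\|$ and \eqref{eq:vol} give only $\int e^{s\|a\|^2/2}d\gamma_W\le D(1-s)^{-k}$ for $0<s<1$, which would put $2k$ in place of $k$ in the final bound. The next lemma removes this loss. Its proof is an anisotropic variant of Huisken's monotonicity argument \cite{Huisken}, and it uses the fact that the tangent spaces are complex.

\begin{lemma}\label{lem:upper}
Let $B$ be a real symmetric matrix with eigenvalues $1>\beta_1\ge\dots\ge\beta_n$, of either sign. Then
\[
\int e^{a^\top Ba/2}\,d\gamma_W(z)\le D\prod_{j=1}^k(1-\beta_j)^{-1/2}.
\]
\end{lemma}

\begin{proof}
If $k=0$, the claim follows from $a^\top Ba\le\|z\|^2$. Let $k\ge1$. We begin with a trace identity. Suppose that $M(a+ib)=Ka+i\kappa b$, with $K$ real symmetric and $\kappa\in\R$. If $e_1,\dots,e_k$ is a Hermitian orthonormal basis of $T$, then the vectors $e_j,ie_j$ form a real orthonormal basis. For a unit vector $e=u+iv$ we have $ie=-v+iu$, and so
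\[
\ip{e,Me}+\ip{ie,M(ie)}=u^\top Ku+v^\top Kv+\kappa=e^*Ke+\kappa.
\]
Therefore
\begin{equation}\label{eq:trace}
\tr_TM=\sum_{j=1}^ke_j^*Ke_j+k\kappa.
\end{equation}

Let $C=(I-B)^{-1}$. Its eigenvalues $c_j=(1-\beta_j)^{-1}$ satisfy $c_1\ge\dots\ge c_n>0$. For $t\ge0$ define
\[
M_t(a+ib)=(C+tI)^{-1}a+\frac{ib}{1+t},\qquad w_t(z)=e^{-\ip{z,M_tz}/2},\qquad Z(t)=\int_Ww_t.
\]
The integral in the lemma is $(2\pi)^{-k}Z(0)$. Using $\partial_tM_t=-M_t^2$, and then \eqref{eq:div} with $Y=w_tM_tz$, we get
\[
2Z'(t)=\int_W\|M_tz\|^2w_t\ge\int_W\|PM_tz\|^2w_t=\int_W(\tr_TM_t)\,w_t.
\]
By Ky Fan's minimum principle, the sum in \eqref{eq:trace} is at least the sum of the $k$ smallest eigenvalues of $K$. Hence
\[
\frac{Z'(t)}{Z(t)}\ge\frac12\sum_{j=1}^k\left(\frac1{c_j+t}+\frac1{1+t}\right),
\]
so $Z(t)\prod_{j\le k}[(c_j+t)(1+t)]^{-1/2}$ is nondecreasing. With $c=\max(c_1,1)$, we have $w_t(z)\le e^{-\|z\|^2/(2(c+t))}$, and \eqref{eq:vol} gives $Z(t)\le D(2\pi(c+t))^k$. Letting $t\to\infty$ yields $Z(0)\prod_{j\le k}c_j^{-1/2}\le D(2\pi)^k$, as required.
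\end{proof}

Together, the two lemmas give our main result.

\begin{thm}\label{thm:main}
Let $V\subset\R^n$ have type $(k,D)$. Let $X\in\R^n$ be sub-Gaussian with proxy matrix $\Sigma$, whose eigenvalues are $\sigma_1^2\ge\sigma_2^2\ge\cdots$, with $\sigma_j=0$ for $j>n$. Then
\begin{equation}\label{eq:mgf}
\E e^{sQ_V(X)/2}\le D\prod_{j=1}^k(1-s\sigma_j^2)^{-1/2},\qquad0<s<\sigma_1^{-2}.
\end{equation}
Put $\tau_1=\sum_{j\le k}\sigma_j^2$ and $\tau_2=\sum_{j\le k}\sigma_j^4$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:aniso}
\|X\|^2\le\dist(X,V)^2+\tau_1+2\sqrt{\tau_2\log(D/\delta)}+2\sigma_1^2\log(D/\delta).
\end{equation}
If $\Sigma=\sigma^2I$ and $\varepsilon\in(0,1)$, then each of the following also holds with probability at least $1-\delta$:
\begin{align}
\|X\|^2&\le\dist(X,V)^2+\sigma^2\left(\frac{\log\frac1{1-\varepsilon^2}}{\varepsilon^2}\,k+\frac2{\varepsilon^2}\log\frac D\delta\right),\label{eq:eps}\\
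\|X\|^2&\le\dist(X,V)^2+\sigma^2\left(\sqrt k+\sqrt{2\log(D/\delta)}\right)^2.\label{eq:sqrt}
\end{align}
\end{thm}

\begin{proof}
Let $W_1,\dots,W_N$ be as in Definition~\ref{def:type}. The dilate $\sqrt s\,W_i$ has the same dimension and degree as $W_i$. For each $y\in V$, the point $\sqrt s\,y$ lies in one of these dilates. By Lemma~\ref{lem:lower} and \eqref{eq:Q},
\begin{equation}\label{eq:pointwise}
e^{sQ_V(x)/2}\le\sum_{i=1}^N\Phi_{\sqrt sW_i}(\sqrt s\,x),\qquad\forall x\in\R^n.
\end{equation}
By Tonelli's theorem, \eqref{eq:subG}, and Lemma~\ref{lem:upper} with $B=s\Sigma$,
\[
\E\,\Phi_{\sqrt sW_i}(\sqrt sX)\le\int e^{sa^\top\Sigma a/2}\,d\gamma_{\sqrt sW_i}\le\deg W_i\prod_{j\le\dim W_i}(1-s\sigma_j^2)^{-1/2}.
\]
Each factor $(1-s\sigma_j^2)^{-1/2}$ is at least $1$, so the product can be extended to $j\le k$. Summing over $i$ proves \eqref{eq:mgf}.

Let $L=\log(D/\delta)$. By Markov's inequality, with probability at least $1-\delta$,
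\begin{equation}\label{eq:markov}
Q_V(X)\le\frac1s\sum_{j=1}^k\log\frac1{1-s\sigma_j^2}+\frac{2L}s.
\end{equation}
Since $-\log(1-u)\le u+\frac{u^2}{2(1-u)}$ on $[0,1)$, the right side is at most
\[
\tau_1+\frac{\tau_2}{2(1/s-\sigma_1^2)}+\frac{2L}s.
\]
The choice $1/s=\sigma_1^2+\frac12\sqrt{\tau_2/L}$ gives \eqref{eq:aniso}. If $\Sigma=\sigma^2I$, then \eqref{eq:eps} is \eqref{eq:markov} with $s=\varepsilon^2/\sigma^2$, and \eqref{eq:sqrt} follows from \eqref{eq:aniso} because $k+2\sqrt{kL}+2L\le(\sqrt k+\sqrt{2L})^2$.
\end{proof}

For $V=\R^n$, the bounds \eqref{eq:eps} and \eqref{eq:sqrt} are Theorem~\ref{thm:known}, and \eqref{eq:aniso} is the bound of \cite{HKZ} quoted above. In general, \eqref{eq:mgf} is what a union bound over $D$ subspaces of dimension $k$ would give. Curvature and singularities add nothing to it.

For example, let $V$ be the image of a polynomial map of degree $d$ in $k$ variables. Suppose that we observe $\mu+X$, where $\mu\in V$ and $X$ has variance proxy $\sigma^2$, and let $\hat\mu\in V$ be any least squares estimate. The error $y=\hat\mu-\mu$ satisfies $\|y\|^2\le2\ip{y,X}$, so $\|y\|^2\le4\ip{y,X}-\|y\|^2\le Q_{V-\mu}(2X)$. By \eqref{eq:sqrt},
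\[
\prob{\|\hat\mu-\mu\|\le2\sigma\left(\sqrt k+\sqrt{2k\log d+2\log(1/\delta)}\right)}\ge1-\delta.
\]
This requires no bound on the parameters or the coefficients, and no identifiability.

\section{Optimal Moment and Tail Bounds for Cones}\label{sec:cones}

When $V$ is a cone, the measure $\gamma_W$ also controls each moment separately. This removes the sub-Gaussian assumption, and for sub-Gaussian vectors it gives the correct polynomial factor in the tail. Let
\[
m_k(p)=2^{p/2}\,\frac{\Gamma((k+p)/2)}{\Gamma(k/2)}
\]
be the $p$th moment of the norm of a standard Gaussian vector in $\R^k$. If $U$ is uniform on $\mS^{k-1}$, the polar decomposition of that vector gives
\begin{equation}\label{eq:sphere}
\E|\ip{a,U}|^p=\|a\|^p\,m_1(p)/m_k(p).
\end{equation}

\begin{lemma}\label{lem:moments}
Let $W\subset\C^n$ be an irreducible cone of dimension $k\ge1$ and degree $D$, and let $p\ge2$. For all $x\in\R^n$ and $u\in W\cap\mS^{n-1}$,
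\[
\int|\ip{a,x}|^p\,d\gamma_W\ge m_1(p)\,|\ip{u,x}|^p,
\qquad
\int\|a\|^p\,d\gamma_W\le D\,m_k(p).
\]
\end{lemma}

\begin{proof}
Since $W$ is a cone, $Pz=z$ almost everywhere on $W$. Let $h\in C^2(\R^{2n})$ be positively homogeneous of degree $p$. Applying \eqref{eq:div} to $Y=e^{-\|z\|^2/2}\nabla h$ and using Euler's identity, we get
\begin{equation}\label{eq:euler}
p\int h\,d\gamma_W=\int\tr_T\nabla^2h\,d\gamma_W.
\end{equation}

For the first inequality, let $f(z)=\sum_jx_jz_j$, so that $\operatorname{Re}f=\ip{a,x}$. We may assume that $\rho=|f(u)|>0$. The Laplacian of $\zeta\mapsto|f(z)+\zeta f(e_j)|^p$ at $\zeta=0$ is $p^2|f(z)|^{p-2}|f(e_j)|^2$. Summing over a Hermitian orthonormal basis of $T$ gives $\tr_T\nabla^2|f|^p=p^2|f|^{p-2}J$, where $J=\sum_j|f(e_j)|^2$ is the Jacobian of the real linear map $f:T\to\C$. By \eqref{eq:euler} and the coarea formula \cite[3.2.22]{Federer},
\[
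\int|f|^p\,d\gamma_W=p\int|f|^{p-2}J\,d\gamma_W
=\frac p{2\pi}\int_\C|\zeta|^{p-2}\left[\int_{W\cap\{f=\zeta\}}\frac{e^{-\|z\|^2/2}}{(2\pi)^{k-1}}\,d\mH^{2k-2}\right]d\mH^2(\zeta).
\]
The slice $W\cap\{f=\zeta\}$ contains the point $\zeta u/f(u)$, of norm $|\zeta|/\rho$. Since $f$ is not constant on $W$, every irreducible component of the slice has dimension $k-1$. Lemma~\ref{lem:lower}, applied at $x=0$ to a component through this point, shows that the bracket is at least $e^{-|\zeta|^2/(2\rho^2)}$. Thus
\[
\int|f|^p\,d\gamma_W\ge p\int_0^\infty t^{p-1}e^{-t^2/(2\rho^2)}\,dt=m_2(p)\rho^p.
\]
The measure $\gamma_W$ is invariant under $z\mapsto e^{i\theta}z$. Averaging over $\theta$ and using \eqref{eq:sphere} in dimension two, we obtain $\int|\operatorname{Re}f|^pd\gamma_W=\frac{m_1(p)}{m_2(p)}\int|f|^pd\gamma_W\ge m_1(p)\rho^p$.

For the second inequality, put $S(p)=\int\|a\|^pd\gamma_W$. The volume formula for cones gives $S(0)=D$. By \eqref{eq:trace} with $K=I$ and $\kappa=0$, for $a\ne0$,
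\[
\tr_T\nabla^2\|a\|^p=p\|a\|^{p-2}\left(k+(p-2)\frac{\|Pa\|^2}{\|a\|^2}\right).
\]
At $a=0$ the left side equals $2k$ if $p=2$, and $0$ if $p>2$. So \eqref{eq:euler} gives $S(2)=Dk=Dm_k(2)$ and $S(p)\le(k+p-2)S(p-2)$. Since $m_k(p)=(k+p-2)m_k(p-2)$, it remains to treat $2<p<4$. In this range there is a constant $c_p>0$ such that
\[
v^{p/2}=c_p\int_0^\infty\left(e^{-tv/2}-1+\frac{tv}2\right)\frac{dt}{t^{1+p/2}},\qquad\forall v\ge0,
\]
and the integrand is nonnegative. Take $v=\|a\|^2$, integrate against $\gamma_W$, and apply Lemma~\ref{lem:upper} with $B=-tI$. This yields
\[
S(p)\le Dc_p\int_0^\infty\left((1+t)^{-k/2}-1+\frac{tk}2\right)\frac{dt}{t^{1+p/2}}=Dm_k(p),
\]
where the last step is the same representation averaged over $v\sim\chi_k^2$.
\end{proof}

\begin{thm}\label{thm:moments}
Let $V\subset\R^n$ be a cone of type $(k,D)$. For every random vector $X\in\R^n$ and every real $p\ge2$,
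\begin{equation}\label{eq:moments}
\E\|X\|_V^p\le D\,\frac{m_k(p)}{m_1(p)}\sup_{\ell\in\mS^{n-1}}\E|\ip{\ell,X}|^p.
\end{equation}
For every $k$, $D$ and $p$, the constant is attained in dimension $n=kD$.
\end{thm}

\begin{proof}
Discard those $W_i$ that contain no real unit vector. The first part of Lemma~\ref{lem:moments} gives $m_1(p)\|x\|_V^p\le\sum_i\int|\ip{a,x}|^pd\gamma_{W_i}$ for all $x$. Set $x=X$, take expectations, and use $\E|\ip{a,X}|^p\le\|a\|^p\sup_\ell\E|\ip{\ell,X}|^p$. The second part of the lemma then gives \eqref{eq:moments}, because $m_k(p)$ increases with $k$.

For equality, split $\R^{kD}$ into orthogonal subspaces $E_1,\dots,E_D$ of dimension $k$, and let $V$ be their union. Let $X$ be uniform on the union of their unit spheres, so that $\|X\|_V=1$. If $\ell_i$ is the projection of $\ell$ onto $E_i$, then \eqref{eq:sphere} gives $\E|\ip{\ell,X}|^p=\frac{m_1(p)}{Dm_k(p)}\sum_i\|\ell_i\|^p$. The maximum of the last sum over unit vectors $\ell$ is $1$.
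\end{proof}

For $V=\R^n$, Theorem~\ref{thm:moments} is the classical formula for the $p$-summing constant of Euclidean space \cite{Gordon}. We now return to sub-Gaussian vectors, and use the known fact that optimizing over moments can improve on a Chernoff bound \cite{PN}. Let $\mathcal T_{k,D}(r)$ be the supremum of $\prob{\|X\|_V\ge\sigma r}$ over all $n$, all cones $V\subset\R^n$ of type $(k,D)$, and all $X\in\R^n$ with variance proxy $\sigma^2$.

\begin{thm}\label{thm:tail}
Let $r\ge\sqrt{k+2}$ and $H_k(r)=(r/\sqrt k)^{k-1}e^{-(r^2-k)/2}$. Then
\begin{equation}\label{eq:tail}
\min\left\{1,\frac2e\,DH_k(r)\right\}\le\mathcal T_{k,D}(r)\le\min\left\{1,\frac4e\,DH_k(r)\right\}.
\end{equation}
\end{thm}

\begin{proof}
By scaling, take $\sigma=1$. In Stirling's formula $\Gamma(x)=\sqrt{2\pi/x}\,(x/e)^xe^{\omega(x)}$, the remainder $\omega$ is decreasing and satisfies $0<\omega(x)<1/(12x)$. For $p\ge2$ and $v=k+p$, it gives
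\begin{equation}\label{eq:stirling}
\frac{m_k(p)}{r^p}=H_k(r)\exp\left(\frac{v-1}2\log\frac v{r^2}+\frac{r^2-v}2-\eta\right),\qquad0\le\eta\le\frac16,
\end{equation}
where $\eta=\omega(k/2)-\omega(v/2)$.

We first prove the upper bound. From $|y|^p\le(p/(e\lambda))^p(e^{\lambda y}+e^{-\lambda y})$ with $\lambda=\sqrt p$, we get the standard estimate $\E|\ip{\ell,X}|^p\le2(p/e)^{p/2}$ for unit $\ell$. The ratio $2(p/e)^{p/2}/m_1(p)$ equals $4/e$ at $p=2$. Its logarithmic derivative is $\frac12[\log\frac p2-\psi(\frac{p+1}2)]$, which is negative by the digamma inequality $\psi(x+\frac12)>\log x$. Hence Theorem~\ref{thm:moments} gives
\[
\E\|X\|_V^p\le\frac4e\,Dm_k(p),\qquad\forall p\ge2.
\]
Apply Markov's inequality with $p=r^2-k$. Then $v=r^2$, so $m_k(p)/r^p\le H_k(r)$ by \eqref{eq:stirling}.

For the lower bound, let $p\ge2$ be arbitrary, so that $v\ge3$. The inequalities $\log x\ge1-1/x$ and $\log(1+x)\ge x-x^2/2$, valid for $x>0$, give
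\[
(v-1)\log\frac v{r^2}=(v-1)\log\frac{v-1}{r^2}+(v-1)\log\frac v{v-1}\ge v-r^2-\frac1{2(v-1)}.
\]
The exponential in \eqref{eq:stirling} is therefore at least $e^{-1/8-1/6}>2/e$. Put $q=\min\{1/D,2H_k(r)/e\}$. We have shown that $qr^p\le m_k(p)$ for all $p\ge2$.

Take $V=E_1\cup\dots\cup E_D$ as in the preceding proof. For each $i$, with probability $q$, let $X$ be uniform on the sphere of radius $r$ in $E_i$. With the remaining probability let $X=0$. Writing $a_i$ for the projection of $a$ onto $E_i$ and using \eqref{eq:sphere}, we find
\[
\E e^{\ip{a,X}}=1+\sum_{i=1}^D\sum_{j\ge1}\frac{qr^{2j}}{m_k(2j)}\,\frac{m_1(2j)\|a_i\|^{2j}}{(2j)!}
\le1+\sum_{i=1}^D\left(e^{\|a_i\|^2/2}-1\right)\le e^{\|a\|^2/2}.
\]
So $X$ has variance proxy $1$, and $\prob{\|X\|_V\ge r}=Dq$.
\end{proof}

With the best choice of $\varepsilon$, the tail bound in \eqref{eq:eps} is $(r/\sqrt k)DH_k(r)$. Theorem~\ref{thm:tail} multiplies it by $4\sqrt k/(er)$. Thus, even for $V=\R^n$, it improves on Theorem~\ref{thm:known} and on the isotropic bound of \cite{HKZ} once $r\ge\max\{\sqrt{n+2},\frac32\sqrt n\}$. The lower bound shows that no estimate in terms of $k$, $D$ and $r$ can improve the upper bound in \eqref{eq:tail} by more than a factor of two. This is a worst-case statement, and a particular cone may admit a smaller bound.

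\section{Extension to Sub-Gaussian Random Matrices}

The operator norm bound of \cite{LPC} extends in the same way. As in that paper, a random matrix $A\in\R^{m\times n}$ has variance proxy $\sigma^2$ if
\begin{equation}\label{eq:matrix}
\E e^{u^\top Av}\le e^{\sigma^2\|u\|^2\|v\|^2/2},\qquad\forall u\in\R^m,\ \forall v\in\R^n.
\end{equation}
For cones $V_1\subset\R^m$ and $V_2\subset\R^n$, let $\|A\|_{V_1,V_2}$ be the supremum of $u^\top Av$ over $u\in V_1$ and $v\in V_2$ of norm at most one. Condition \eqref{eq:matrix} tests $A$ only against matrices of rank one, so we cannot apply Theorem~\ref{thm:main} to $A$ as a vector. Following \cite{LPC}, we average over one side at a time.

\begin{lemma}\label{lem:linear}
Let $V\subset\R^n$ be a cone of type $(k,D)$, let $t,\tau>0$, and let $\varepsilon\in(0,1)$. There is a finite measure $\nu$ on $\R^n$ such that
\[
e^{t\|x\|_V}\le\int e^{\ip{a,x}}\,d\nu(a)\quad\forall x\in\R^n,
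\qquad
\int e^{\tau^2\|a\|^2/2}\,d\nu(a)\le D(1-\varepsilon^2)^{-k/2}e^{\tau^2t^2/(2\varepsilon^2)}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\varepsilon/\tau$, and let $\nu$ be the image of $e^{t^2/(2\lambda^2)}\sum_i\gamma_{W_i}$ under $z\mapsto\lambda\operatorname{Re}z$. Since $t\|x\|_V\le t^2/(2\lambda^2)+Q_V(\lambda x)/2$, the first inequality follows from \eqref{eq:pointwise} with $s=1$, applied at $\lambda x$; the proof of \eqref{eq:pointwise} is valid for every $s>0$. The second follows from Lemma~\ref{lem:upper} with $B=\varepsilon^2I$.
\end{proof}

\begin{thm}\label{thm:matrix}
Let $A$ satisfy \eqref{eq:matrix}, and let $V_j$ be a cone of type $(k_j,D_j)$ for $j=1,2$. For all $\varepsilon_1,\varepsilon_2,\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|A\|_{V_1,V_2}\le\frac\sigma{\varepsilon_1\varepsilon_2}\sqrt{k_1\log\frac1{1-\varepsilon_1^2}+k_2\log\frac1{1-\varepsilon_2^2}+2\log\frac{D_1D_2}\delta}.
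\]
\end{thm}

\begin{proof}
Put $K_j=D_j(1-\varepsilon_j^2)^{-k_j/2}$. For fixed $a\ne0$, the vector $A^\top a$ has variance proxy $\sigma^2\|a\|^2$. Lemma~\ref{lem:linear} for $V_2$, with parameters $(t,\tau,\varepsilon)=(1,\sigma\|a\|,\varepsilon_2)$, gives
\begin{equation}\label{eq:oneside}
\E e^{\|A^\top a\|_{V_2}}\le K_2\,e^{\sigma^2\|a\|^2/(2\varepsilon_2^2)}.
\end{equation}
This also holds for $a=0$. Now let $\nu$ be the measure given by the lemma for $V_1$, with parameters $(t,\sigma/\varepsilon_2,\varepsilon_1)$. For every $v\in V_2$ with $\|v\|\le1$,
\[
e^{t\|Av\|_{V_1}}\le\int e^{a^\top Av}\,d\nu(a)\le\int e^{\|A^\top a\|_{V_2}}\,d\nu(a).
\]
Take the supremum over $v$, then the expectation, and use \eqref{eq:oneside}. We obtain
\[
\E e^{t\|A\|_{V_1,V_2}}\le K_1K_2\exp\left(\frac{\sigma^2t^2}{2\varepsilon_1^2\varepsilon_2^2}\right),\qquad\forall t>0.
\]
Markov's inequality with $t=\varepsilon_1^2\varepsilon_2^2r/\sigma^2$ bounds $\prob{\|A\|_{V_1,V_2}>r}$ by $K_1K_2e^{-\varepsilon_1^2\varepsilon_2^2r^2/(2\sigma^2)}$. This equals $\delta$ at the stated threshold.
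\end{proof}

The choice $V_1=\R^m$, $V_2=\R^n$ and $\varepsilon_1=\varepsilon_2$ recovers \cite[Theorem 4]{LPC}.

\section{Conclusion}

The sub-Gaussian norm concentration inequality holds on every algebraic set with the constants of the linear case. The dimension of the set replaces the ambient dimension, and the degree multiplies the failure probability. The proof averages the moment generating function over a complex variety, where stationarity does the work that rotation invariance does on the sphere. For cones, the resulting moment inequality is exactly optimal and the tail bound is optimal within a factor of two. We have not determined the exact value of $\mathcal T_{k,D}(r)$, and it is natural to ask whether a union of orthogonal subspaces always attains it.

\begin{thebibliography}{99}

\bibitem{AT} J. M. Altschuler and K. Talwar, ``Concentration of the Langevin algorithm's stationary distribution,'' arXiv:2212.12629, 2022.

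\bibitem{LPC} Z. Liu, S. Power, and Y. Chen, ``A new proof of sub-Gaussian norm concentration inequality,'' arXiv:2503.14347, 2025.

\bibitem{Zhiv} N. Zhivotovskiy, ``Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle,'' \emph{Electron. J. Probab.}, vol. 29, 2024.

\bibitem{HKZ} D. Hsu, S. M. Kakade, and T. Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol. 17, 2012.

\bibitem{Heintz} J. Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol. 24, 1983.

\bibitem{ZK1} Y. Zhang and J. Kileel, ``Covering number of real algebraic varieties and beyond: Improved bounds and applications,'' arXiv:2311.05116, 2023.

\bibitem{ZK2} Y. Zhang and J. Kileel, ``Norming sets for tensor and polynomial sketching,'' arXiv:2506.05174, 2025.

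\bibitem{Gromov} M. Gromov, ``On the entropy of holomorphic maps,'' \emph{Enseign. Math.}, vol. 49, 2003.

\bibitem{Chirka} E. M. Chirka, \emph{Complex Analytic Sets}. Kluwer, 1989.

\bibitem{Federer} H. Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{Zhu} J. J. Zhu, ``Moving-centre monotonicity formulae for minimal submanifolds and related equations,'' \emph{J. Funct. Anal.}, vol. 274, 2018. Numbering as in arXiv:1704.08195.

\bibitem{BH} S. Brendle and P.-K. Hung, ``Area bounds for minimal surfaces that pass through a prescribed point in a ball,'' \emph{Geom. Funct. Anal.}, vol. 27, 2017.

\bibitem{Huisken} G. Huisken, ``Asymptotic behavior for singularities of the mean curvature flow,'' \emph{J. Differential Geom.}, vol. 31, 1990.

\bibitem{Gordon} Y. Gordon, ``On $p$-absolutely summing constants of Banach spaces,'' \emph{Israel J. Math.}, vol. 7, 1969.

\bibitem{PN} T. K. Philips and R. Nelson, ``The moment bound is tighter than Chernoff's bound for positive tail probabilities,'' \emph{Amer. Statist.}, vol. 49, 1995.

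\end{thebibliography}

\end{document}
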